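# Learning under Concept Drift with Follow the Regularized Leader and Adaptive Spectral Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner facing concept drift must decide how much weight each past example should keep. FTRL-ADP (Huynh et al., 2018) makes this decision by tuning one exponential decaying rate with a drift detector. One rate cannot describe recurring concepts, and the known algorithms that adapt to all unknown periods spend time linear in the horizon $T$ on each example. We show that the entire decay profile can be tuned online in polylogarithmic time.

Our algorithm, FTRL with Adaptive Spectral Decay (FTRL-ASD), is deterministic. In dimension $d$ it uses one gradient, one projection and $O((d+\log T)\log^4T)$ amortized operations per round. Up to a factor $O(\sqrt{\log T})$ and a static regret term, it matches the guarantee of every time-invariant linear forgetting method with resets, even one tuned for the comparator at hand. This factor is unavoidable. The bound holds on every time interval, improves when the error rate is low, and covers sudden, incremental, diffusive and recurring drift at once.

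*Keywords:* Concept Drift, Decay Profile, Recurring Concepts, Dynamic Regret, Follow the Regularized Leader

## 1. Introduction

Concepts change in several ways (Gama et al., 2014). A new attack changes network traffic suddenly, user tastes move incrementally, and electricity demand recurs with the day, the week and the year. These patterns call for different memories. After a sudden change old examples are harmful, while under a recurring change an example from one period ago may be the most useful one available.

Huynh et al. (2018) asked how Follow the Regularized Leader (FTRL) can choose its memory without manual tuning. They discount the proximal terms by $\gamma^{t-s}$, adjust $\gamma$ to the observed error rate, and reset its schedule when a detector fires. They leave a tracking analysis open.

Two obstacles stand in the way of a full answer. First, the object to be tuned is a whole sequence of weights, one for each age, which we call a *decay profile*. Second, the space of profiles is large. A grid of $O(\log T)$ learners covers the exponential rates, but there are about $T$ distinguishable frequencies of recurrence. Running a learner for each costs $\Omega(dT)$ per example.

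This paper overcomes both obstacles:

- We determine what a decay profile can achieve. For a known drift pattern, a decaying proximal method is exactly minimax among all algorithms (Theorem 1). Its regret leads to a norm on comparator sequences, and no fixed decay beats this norm by more than a factor 6 on any comparator (Theorem 2).
- Our main result is an algorithm that attains this norm up to $O(\sqrt{\log T})$, for all comparators and intervals, in polylogarithmic amortized time per coordinate (Theorem 3). The factor is necessary, and so is nearly linear memory (Theorem 4).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the algorithm and the theorems. Section 5 evaluates them on the standard types of drift, and Section 6 concludes. Proofs are in the appendices.

## 2. Related Work

Two lines of work are relevant: regret against moving comparators, and the tuning of forgetting factors.

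### 2.1. Online Learning

Zinkevich (2003) introduced dynamic regret, and Zhang et al. (2018) obtained the optimal dependence on the path length. Daniely et al. (2015), Jun et al. (2017) and Cutkosky (2020) gave guarantees on every interval. Lu & Hazan (2022) and Zhao et al. (2025) reduced the cost of such methods. Path-length bounds are vacuous for a concept that recurs quickly, since its path length is linear in $T$.

The closest work is the sparse coding framework of Zhang et al. (2023). It runs one learner per element of a dictionary and bounds the regret by the size of the comparator's coefficients. With enough sinusoids in the dictionary, it gives a bound of the same type as ours. It also handles unbounded domains and depends on squared gradient norms, which is sharper than our dependence. However, each round costs time proportional to the number of dictionary elements active in that round. This is $O(d\log T)$ for Haar wavelets and $\Omega(dT)$ when all frequencies are included. To our knowledge, Theorem 3 is the first such guarantee at polylogarithmic cost.

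Jacobsen & Orabona (2024) and Jacobsen et al. (2025) bound dynamic regret through a kernel on time fixed in advance. Theorem 1 realizes bounds of this type in proximal form. Jakob & Iannelli (2025) derive upper bounds for online methods viewed as linear systems. Theorem 2 is a lower bound for a class of this kind.

### 2.2. Concept Drift Adaptation

TDAP (Tan et al., 2016) adds an exponential decay to FTRL-Proximal (McMahan et al., 2013). FTRL-ADP controls the decay with the error monitor DDM (Gama et al., 2004). Jacobsen & Cutkosky (2024), Xie et al. (2026) and Wang et al. (2026) tune a discount factor by aggregating over a grid. Each of these tunes a single number.

We borrow several tools. Predicting so that a family of tests never gains is defensive forecasting (Vovk et al., 2005). Polynomial potentials are classical (Cesa-Bianchi & Lugosi, 2003). The gradient correction follows Cutkosky (2020), blocks defined by accumulated loss follow Zhang et al. (2019), and fast online convolution goes back to Fischer & Stockmeyer (1974). The new step is to retune each block only $O(\log^2T)$ times without losing more than a constant factor in regret.

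## 3. Problem Setting

Let $W\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi_W$. In round $t=1,\dots,T$ the learner picks $w_t\in W$, suffers a convex loss $l_t(w_t)$, and receives a subgradient $g_t$ with $\|g_t\|\le G$. For an interval $J$ and comparators $u_t\in W$, let

$$\mathbf{Regret}_J(u)=\sum_{t\in J}\big(l_t(w_t)-l_t(u_t)\big)\le\sum_{t\in J}\langle g_t,w_t-u_t\rangle .$$

We omit $J$ when it is $[1,T]$. Padding with zero losses, we assume that $T\ge32$ is a power of two. We refine the tuning problem in three ways.

**From a rate to a pattern.** A *wave* is a sequence $t\mapsto\mathbf 1_I(t)\,\mathrm{Re}(ae^{i\omega t})$, where $I$ is an interval, $\omega\in\mathbb R$ and $a\in\mathbb C^d$. For $\omega=0$ it is a concept that holds during $I$. For other $\omega$ it is a component that recurs during $I$. The *drift norm* of $u$ is

$$\mathcal D(u)=\inf\sum_j\|a_j\|\sqrt{|I_j|},\tag{1}$$

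where the infimum is over all ways of writing $u$ as a finite sum of waves $(I_j,\omega_j,a_j)$.

For any sequence $h$ in $\mathbb R^d$, write $\hat h_I(\omega)=\sum_{t\in I}h_te^{-i\omega t}$. We use two elementary identities:

$$\max_{\|a\|\le1}\sum_{t\in I}\langle h_t,\mathrm{Re}(ae^{i\omega t})\rangle=\|\hat h_I(\omega)\|,\tag{2}$$

$$\mathrm{Re}\langle\hat h_A(\omega),\hat h_B(\omega)\rangle=\sum_{s\in A,\,t\in B}\cos(\omega(t-s))\langle h_s,h_t\rangle.\tag{3}$$

By (2), the norm dual to $\mathcal D$ is $\max_{I,\omega}\|\hat h_I(\omega)\|/\sqrt{|I|}$.

**From time to errors.** The *mass* of a set $I$ of rounds is $N_I=\sum_{t\in I}\|g_t\|/G\le|I|$. For logistic regression with features of norm at most $G$, the mass is at most the expected number of mistakes of the probabilistic prediction. Let $\mathcal D_N(u)\le\mathcal D(u)$ denote (1) with $N_{I_j}$ in place of $|I_j|$.

**Real-time cost.** We require total running time $dT\cdot\mathrm{polylog}\,T$, counted in real arithmetic operations, apart from one gradient and one projection per round.

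## 4. Methodology

### 4.1. Decaying Proximal Regularization for a Known Pattern

A *pattern* is a finite list $(I_j,\omega_j,A_j)$, with $A_j>0$, whose intervals cover $[1,T]$. A comparator *follows* the pattern if it is a sum of waves $(I_j,\omega_j,a_j)$ with $\|a_j\|\le A_j$. Define

$$C_{ts}=\sum_{j:\ s,t\in I_j}\frac{A_j}{G\sqrt{|I_j|}}\cos(\omega_j(t-s)),\qquad\eta_t=C_{tt}.$$

Let $H$ be the strictly lower triangular part of $C$, and let $F=H(\mathrm{diag}(\eta)+H)^{-1}$. Consider the update

$$w_t=\operatorname*{argmin}_{w\in W}\ \sum_{s<t}F_{ts}\Big(\eta_s\langle g_s,w\rangle+\tfrac12\|w-w_s\|^2\Big)+\tfrac12\Big(1-\sum_{s<t}F_{ts}\Big)\|w\|^2.\tag{4}$$

This is FTRL with decaying proximal terms, in which each gradient decays together with its proximal term. The weights may be negative, but the objective is always 1-strongly convex.

**Theorem 1.** *For every comparator in $W$ that follows the pattern, update (4) satisfies*

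$$\mathbf{Regret}(u)\le G\sum_jA_j\sqrt{|I_j|}.$$

*If $d\ge T$ and $W$ contains all comparators that follow the pattern, then no algorithm, randomized or not, has a smaller worst-case expected regret against them.*

One might hope that some other decay exploits structure that waves miss. Call $\mathcal M$ a *fixed-decay method* if it has the form

$$w_t=\Pi_W\Big(\sum_{s<t}\sigma_{t-s}w_s-\sum_{s<t}k_{t-s}g_s\Big)$$

for arbitrary real sequences $\sigma$ and $k$. We also allow resets at prescribed times, each of which clears the history and installs new sequences. The class includes gradient descent, momentum, sliding windows, discounted FTRL and steady-state decaying proximal terms.

The *guarantee* $B_{\mathcal M}(u)$ is the supremum of the regret of $\mathcal M$ against $u$. It is taken over all dimensions $d'\ge d$, all closed convex domains containing the points $u_t$, and all linear losses with $\|g_t\|\le G$. The whole space, which is the setting of Huynh et al., is one of these domains.

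**Theorem 2.** *For every fixed-decay method $\mathcal M$ and every sequence $u$,*

$$B_{\mathcal M}(u)\ge\tfrac16\,G\,\mathcal D(u).$$

The coefficients and reset times may be chosen with full knowledge of $u$. An algorithm that attains the drift norm therefore makes manual tuning within this class unnecessary.

### 4.2. Adaptive Spectral Decay

From now on $\|w\|\le R$ on $W$. Let $K=\lceil8\ln T\rceil$, so that $28\le K\le T$. Let $m$ be the least power of two with $m\ge9K^2$.

The algorithm measures time by the clock $\tau_t=N_{[1,t-1]}$, which is known before round $t$. For $n\in\{1,2,4,\dots,T\}$, a *block of size $n$* is a maximal set of rounds sharing one value of $\lfloor\tau_t/n\rfloor$. The blocks form nested partitions into intervals. A block of size $n$ has mass at most $n+1\le2n$.

Blocks of size $n\ge K$ are *monitored*. For such a block put

$$\theta=\sqrt{\frac K{4n}}\le\frac12,\qquad b=\max\{1,n/m\}.$$

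Its *batches* are the blocks of size $b$ inside it. There are at most $n/b\le m$ of them.

The algorithm works with corrected gradients $h_t$, defined in Step 4 below. When a batch opens, let $A$ be the part of the block that precedes it. With $\int$ denoting the average over $\omega\in[0,2\pi]$, set

$$\phi(\omega)=1+\frac{\|\hat h_A(\omega)\|^2}{4Kn},\qquad k^{\rm old}(r)=\frac1K\int\phi^{K-1}\cos(\omega r),\qquad k^{\rm new}(r)=\int\phi^{K}\cos(\omega r).\tag{5}$$

These are the two decay profiles used during the batch. The power $K$ concentrates them on the frequencies at which past gradients have been coherent.

**Algorithm 1: FTRL with Adaptive Spectral Decay**

For $t=1,\dots,T$:

1. For each monitored block $I\ni t$, let $B\ni t$ be its current batch, $j\ge1$ the rank of $B$ in $I$, and $A$ the part of $I$ before $B$. If $t$ opens $I$, set $D_I=1$. If $t$ opens $B$, compute (5).
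2. For each such $I$, with its own parameters and profiles, set
$$z_t^I=\frac{2\theta^2}{(1+2\theta^2b)^{j}}\Big(\sum_{s\in A}k^{\rm old}(t-s)h_s+\sum_{s\in B,\,s<t}k^{\rm new}(t-s)h_s\Big).$$
3. Put $z_t=\sum_Iz_t^I$ and $\beta_t=\sum_I\theta D_I/R$, summing over these blocks. Predict
$$w_t=\operatorname*{argmin}_{w\in W}\ \langle z_t,w\rangle+\tfrac12\beta_t\|w\|^2=\Pi_W(-z_t/\beta_t).$$
4. Receive $g_t$. With $v_t=z_t+\beta_tw_t$, set
$$h_t=\frac1G\Big(g_t-\frac{\max\{\langle g_t,v_t\rangle,0\}}{\|v_t\|^2}\,v_t\Big),$$
or $h_t=g_t/G$ if $v_t=0$.
5. For each such $I$, multiply $D_I$ by $1+\theta\langle h_t,w_t\rangle/R$.

Each block carries two detectors. The spectral detector (5) gives more weight to ages whose gradients predict the present one. The detector $D_I$ watches the learner's own linearized loss and strengthens the regularizer when that loss is high.

### 4.3. Regret

**Theorem 3.** *Suppose that $\|w\|\le R$ on $W$ and $\|g_t\|\le G$. For every interval $J$ and every comparator sequence in $W$, FTRL-ASD satisfies*

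$$\mathbf{Regret}_J(u)\le22\,G\sqrt{\lceil8\ln T\rceil}\,\Big(\mathcal D_N(u\mathbf 1_J)+R\sqrt{N_J}\Big).\tag{6}$$

*It uses one gradient and one projection per round, and $O(T(d+\log T)\log^4T)$ further operations in total.*

Combined with Theorem 2, this gives, for every $u$ in $W$,

$$\mathbf{Regret}(u)\le O(\sqrt{\log T})\cdot\Big(\inf_{\mathcal M}B_{\mathcal M}(u)+GR\sqrt T\Big).$$

The difficulty is that freezing the weights for $b$ rounds ordinarily multiplies regret by $\sqrt b$, and our batches are nearly as long as their blocks. Two observations remove this loss.

First, the second-order error caused by freezing is a quadratic form in the gradients of the batch. Its off-diagonal part is a convolution, which the profile $k^{\rm new}$ cancels exactly. Second, higher-order errors are harmless if every Fourier sum of the batch is small. A batch is itself a block, so the algorithm enforces this condition at the smaller scale. The same threshold works at all scales, and no constant accumulates.

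### 4.4. Space and Time Complexity

Each block is retuned at most $m=O(\log^2T)$ times. Retuning and prediction both reduce to fast Fourier transforms, which gives the time bound in Theorem 3. The algorithm stores $O((d+\log T)T\log T)$ numbers. Unlike FTRL-ADP, it does not run in constant space, but no deterministic algorithm with its guarantee can.

**Theorem 4.** *Let $W=[-1,1]$ and $G=1$.*

*(a) Every algorithm has expected regret $\Omega(\sqrt{T\log T})$ on some linear losses, against a comparator $u_t=\cos(\omega t+\varphi)$. Such a comparator has $\mathcal D(u)\le\sqrt T$ and $\inf_{\mathcal M}B_{\mathcal M}(u)\le\sqrt T$.*

*(b) Every deterministic algorithm that satisfies (6), with any constant in place of 22, needs $\Omega(T/\log T)$ bits of memory.*

## 5. Evaluation

Our evaluation is analytical. We have not optimized the constants and report no experiments.

### 5.1. Types of Drift

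**Corollary 5.** *Fix an interval $J$ and write $N=N_J\le|J|$. The regret of FTRL-ASD on $J$ is $O(G\sqrt{\log T})$ times each applicable entry below, simultaneously for all values of the parameters.*

| Drift | Comparator on $J$ | Bound |
|---|---|---|
| Sudden | constant on each of $S$ intervals | $R\sqrt{SN}$ |
| Incremental | $\sum_t\lVert u_t-u_{t-1}\rVert\le P$ | $\sqrt{R(R+P)N}$ |
| Diffusive | $\lVert u_t-u_s\rVert\le\sigma\sqrt{\lvert t-s\rvert}$ | $R\sqrt N+\sigma\sqrt{\lvert J\rvert N}\log T$ |
| Recurring | period $p$, arbitrary shape | $R\sqrt{pN}$ |
| Recurring and evolving | $\sum_t\lVert u_t-u_{t-p}\rVert\le P_p$ | $R\sqrt{pN}+\sqrt{RP_pN}\log T$ |

The first three rows were already attainable efficiently, up to logarithms, by the methods of Section 2.1. The last two, for all periods at once, are new at polylogarithmic cost. Since $\mathcal D_N$ is subadditive, the bounds add over superpositions and over consecutive regimes. This covers a trend with several seasons, and periods that change at unknown times.

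The bounds also adapt to noise. For the logistic loss with features of norm at most $G$, we have $\|g_t\|/G\le l_t(w_t)$. Hence $N\le L^*+\mathbf{Regret}_J(u)$, where $L^*$ is the comparator's loss on $J$. A regret bound $c\sqrt N$ therefore implies the bound $c\sqrt{L^*}+c^2$.

### 5.2. Decaying Only the Proximal Terms

Update (4) and Algorithm 1 both apply the decay to the gradients. FTRL-DP, the base method of Huynh et al., does not. With $\lambda_1=\lambda_2=0$ and $\lambda_p=1$, it starts from $w_1=0$ and plays

$$w_{t+1}=\operatorname*{argmin}_w\ \sum_{s\le t}\langle g_s,w\rangle+\tfrac12\sum_{s\le t}\gamma^{t-s}\|w-w_s\|^2.$$

**Proposition 6.** *For $\gamma=1-\frac{\ln T}{2T}$, there are one-dimensional linear losses on which FTRL-DP has $|g_t|\le2$, $|w_t|\le4$, and regret $T/4-o(T)$ against the constant $0$. Linear regret with bounded iterates and gradients also occurs for logistic losses.*

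The sublinear bound in Theorem 2 of Huynh et al. therefore does not hold as stated, and we do not use it.

## 6. Conclusion and Future Work

The whole decay profile of FTRL can be learned online. The statistical price is a factor $\Theta(\sqrt{\log T})$, and the price in running time is polylogarithmic. One algorithm then handles sudden, incremental, diffusive and recurring drift without being told which is present.

Two questions remain. The first is whether strongly convex losses permit logarithmic regret per unknown frequency at the same cost. The second is whether the running time can be bounded in every round, with constants small enough for practice.

## Appendix A. Proof of Theorem 1

Put $x_t=w_t-\eta_tg_t$, $v=(\mathrm{diag}(\eta)+H)^{-1}x$ and $y=Fx=Hv$. Then $w_t=\Pi_W(y_t)$ and $x_t=y_t+\eta_tv_t$. Since $\|w_t-u_t\|\le\|y_t-u_t\|$,

$$\begin{aligned}2\langle g_t,w_t-u_t\rangle&=\eta_t\|g_t\|^2+\frac{\|w_t-u_t\|^2-\|x_t-u_t\|^2}{\eta_t}\\&\le\eta_tG^2+2\langle v_t,u_t-y_t\rangle-\eta_t\|v_t\|^2.\end{aligned}$$

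Let $c_j=A_j/(G\sqrt{|I_j|})$ and $V_j=\|\hat v_{I_j}(\omega_j)\|$. By (3),

$$\sum_t\big(2\langle v_t,y_t\rangle+\eta_t\|v_t\|^2\big)=\sum_{s,t}C_{ts}\langle v_s,v_t\rangle=\sum_jc_jV_j^2.$$

By (2), $\sum_t\langle v_t,u_t\rangle\le\sum_jA_jV_j$. Also $\sum_t\eta_t=\sum_jc_j|I_j|$. Therefore

$$2\,\mathbf{Regret}(u)\le\sum_j\big(G^2c_j|I_j|+2A_jV_j-c_jV_j^2\big)\le\sum_j\Big(G^2c_j|I_j|+\frac{A_j^2}{c_j}\Big)=2G\sum_jA_j\sqrt{|I_j|}.$$

For the lower bound we use orthogonal gradients, as Abernethy et al. (2008) do for static regret. Take linear losses with $g_t=G\xi_te_t$, where the $\xi_t$ are independent uniform signs and the $e_t$ are orthonormal. The learner's expected loss is zero. By (3), $\|\hat g_I(\omega)\|=G\sqrt{|I|}$ for all $I$ and $\omega$. By (2), the best comparator following the pattern has loss $-G\sum_jA_j\sqrt{|I_j|}$. ∎

## Appendix B. Proof of Theorem 2

We use only the unconstrained domain, so by scaling we may take $G=1$. Gradients can be chosen separately between resets, and $\mathcal D$ is subadditive. It therefore suffices to treat one segment $[1,n]$ without resets.

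Without constraints, the recursion unrolls to $w_t=-\sum_{s<t}H_{t-s}g_s$ for some real sequence $H$. Define

$$q(g)=\sum_{s<t}H_{t-s}\langle g_s,g_t\rangle,$$

and let $\rho$ be the supremum of the unconstrained regret against $u$. Feeding the method $g$ or $-g$ shows that, whenever all $\|g_t\|\le1$,

$$\rho\ge\Big|\sum_t\langle g_t,u_t\rangle\Big|-q(g)\ge-q(g).\tag{B.1}$$

By duality of norms, there is a sequence $g$ with $\sum_t\langle g_t,u_t\rangle=\mathcal D(u)$ and $\|\hat g_I(\omega)\|^2\le|I|$ for all $I,\omega$. In particular $\|g_t\|\le1$. Write $g=g'+g''$, where $g'$ is supported on the first $\lceil n/2\rceil$ rounds and $g''$ on the rest.

We claim that $q(g')\le\rho$. Let $I$ be the first half and $\ell=|I|$. The function $\ell-\|\hat g_I(\omega)\|^2$ is a nonnegative even trigonometric polynomial of degree less than $\ell$. By the Fejér–Riesz theorem it equals $|\sum_{r=1}^{\ell}c_re^{i\omega r}|^2$ for some real $c_r$. Comparing coefficients gives $\sum_rc_r^2\le\ell$. It also shows that, at each nonzero lag, the autocorrelation of $c$ is the negative of that of $g'$.

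Place the shifts of $c/\sqrt\ell$ by $0,\dots,\ell-1$ rounds in $\ell$ different coordinates. They fit in $[1,n]$ because $2\ell-1\le n$. The resulting sequence $\tilde g$ satisfies $\|\tilde g_t\|^2\le\sum_rc_r^2/\ell\le1$. Since $q$ depends only on the autocorrelations at nonzero lags, $q(\tilde g)=-q(g')$. The claim follows from (B.1).

The same argument gives $q(g'')\le\rho$, and (B.1) gives $-q(g'-g'')\le\rho$. By the parallelogram identity,

$$q(g)=2q(g')+2q(g'')-q(g'-g'')\le5\rho.$$

Applying (B.1) to $g$ now yields $\mathcal D(u)\le\rho+q(g)\le6\rho$. ∎

## Appendix C. Proof of Theorem 3

**Step 1: corrected gradients.** Step 4 of the algorithm either keeps $g_t$ or projects it onto $v_t^\perp$, and then divides by $G$. Hence

$$\|h_t\|\le\|g_t\|/G\le1,\qquad\langle h_t,v_t\rangle\le0.\tag{C.1}$$

Since $\theta\le1/2$, every $D_I$ stays positive. The block of size $T$ is monitored and contains every round, so $\beta_t>0$. Optimality of $w_t$ gives $\langle v_t,u-w_t\rangle\ge0$ for all $u\in W$. Consequently

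$$\langle g_t,w_t-u\rangle\le G\langle h_t,w_t-u\rangle\qquad(u\in W).\tag{C.2}$$

**Step 2: a quantity that never increases.** For each monitored block that occurs in the run, define

$$E_I(t)=1+\sum_{s\in I,\,s\le t}\langle h_s,z_s^I\rangle,\qquad D_I(t)=\prod_{s\in I,\,s\le t}\Big(1+\frac{\theta\langle h_s,w_s\rangle}R\Big).$$

There are at most $T/n$ blocks of size $n$, and hence at most $2T/K$ monitored blocks. In round $t$, the sum of all the $E_I$ and $D_I$ changes by $\langle h_t,z_t+\beta_tw_t\rangle=\langle h_t,v_t\rangle\le0$. Thus

$$\sum_I\big(E_I(t)+D_I(t)\big)\le4T/K\le T.\tag{C.3}$$

**Step 3: all Fourier sums stay small.** Write $I_t=I\cap[1,t]$. We prove by induction on $t$ that every block $I$, of any size $n$, satisfies

$$\|\hat h_{I_t}(\omega)\|\le3\sqrt{Kn}\qquad\text{for all }\omega.\tag{C.4}$$

This is trivial for $t=0$. For $n<K$ it always holds, because the mass is at most $2n\le2\sqrt{Kn}$.

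Assume (C.4) at time $t-1$. Let $B$ be a batch of a monitored block with parameters $n,\theta,b$. If $b=1$, then $\theta\|\hat h_{B_t}\|\le2\theta\le1$. Otherwise $b=n/m$, and the induction hypothesis for the block $B$ gives

$$\theta\|\hat h_{B_t}(\omega)\|\le\theta\big(3\sqrt{Kb}+1\big)=\frac{3K}{2\sqrt m}+\theta\le1.$$

Lemma 8 below therefore applies to every monitored block at time $t$. It gives

$$E_I(t)\ge e^{-K/2}\int Q_I>0,\qquad Q_I(\omega)=\Big(1+\frac{\|\hat h_{I_t}(\omega)\|^2}{4Kn}\Big)^K.$$

All terms in (C.3) are now known to be positive, so each is at most $T$. Hence $\int Q_I\le Te^{K/2}$.

The function $Q_I$ is a nonnegative trigonometric polynomial of degree less than $KT$. It has at most $2KT$ coefficients, each of modulus at most $\int Q_I$. Since $2KT^2\le T^4\le e^{K/2}$,

$$\max_\omega Q_I(\omega)\le2KT^2e^{K/2}\le e^K.$$

Taking $K$-th roots gives $\|\hat h_{I_t}(\omega)\|^2\le4(e-1)Kn<9Kn$. This completes the induction.

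**Step 4: the learner's own loss stays small.** Step 3 also shows that $D_I(T)\le T$. We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\sum_{t\in I}\|h_t\|^2\le N_I\le2n$. For a monitored block these give

$$\frac\theta R\sum_{t\in I}\langle h_t,w_t\rangle\le\ln T+2\theta^2n\le K.$$

Therefore

$$\sum_{t\in I}\langle h_t,w_t\rangle\le2R\sqrt{Kn}.\tag{C.5}$$

For $n<K$ the same inequality follows from the bound on the mass.

**Step 5: arbitrary intervals.** Let $J=[t_1,t_2]$ and $q_i=\lfloor\tau_{t_i}\rfloor$. The rounds of $J$ with $\lfloor\tau_t\rfloor\in\{q_1,q_2\}$ have total mass at most $\min\{4,N_J\}\le2\sqrt{N_J}$.

The remaining rounds are exactly those with $q_1<\lfloor\tau_t\rfloor<q_2$. This range contains at most $N_J$ integers. Its dyadic decomposition splits these rounds into blocks of size at most $N_J$, with at most two of each size. The square roots of the sizes sum to at most $2\sqrt{N_J}/(1-2^{-1/2})\le7\sqrt{N_J}$.

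By (C.4) and (C.5), every interval $J$ thus satisfies

$$\max_\omega\|\hat h_J(\omega)\|\le22\sqrt{KN_J},\qquad\sum_{t\in J}\langle h_t,w_t\rangle\le22R\sqrt{KN_J}.$$

Write $u\mathbf 1_J$ as a sum of waves $(I_j,\omega_j,a_j)$. By (C.2) and (2),

$$\begin{aligned}\mathbf{Regret}_J(u)&\le G\sum_{t\in J}\langle h_t,w_t\rangle+G\sum_j\|a_j\|\,\|\hat h_{I_j}(\omega_j)\|\\&\le22G\sqrt K\Big(R\sqrt{N_J}+\sum_j\|a_j\|\sqrt{N_{I_j}}\Big).\end{aligned}$$

Taking the infimum over decompositions proves (6).

**Step 6: running time.** Consider a monitored block that lasts $\ell$ rounds. The algorithm need not know $\ell$ in advance. There are three tasks.

*Retuning.* The coefficients of $\|\hat h_A\|^2$ are autocorrelations, which FFTs compute in $O(d\ell\log T)$ operations. The scalar polynomials $\phi^{K-1}$ and $\phi^K$ have degree at most $K|A|$. Their coefficients give the profiles (5) and cost $O(K\ell\log T)$ further operations.

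*The sum over $A$.* All its inputs are known when the batch opens. We compute it for $|A|$ future rounds at a time by FFT. The cost is $O(d\ell\log T)$ per batch.

*The sum over $B$.* Number the rounds of $B$ from 1. After round $r$, let $\nu$ be the largest power of two dividing $r$. By FFT, add the contribution of rounds $r-\nu+1,\dots,r$ to the sums for rounds $r+1,\dots,r+\nu$. Each pair $s<t$ is treated exactly once, before round $t$. The cost is $O(d|B|\log^2T)$.

There are at most $m=O(\log^2T)$ batches, so the block costs $O(\ell(d+\log T)\log^3T)$. The blocks of one size partition $[1,T]$, and there are $O(\log T)$ sizes. This gives the stated total. Each size stores $O((d+K)T)$ numbers. ∎

**Lemma 7.** *On a real Euclidean space, let $\Phi(x)=(1+\|x\|^2/K^2)^K$ with $K\ge6$. If $\|\delta\|\le1$, then*

$$\Phi(x+\delta)\le\Phi(x)+\langle\nabla\Phi(x),\delta\rangle+\Phi(x)\|\delta\|^2.$$

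*Proof.* Let $\psi=\ln\Phi$. Its gradient $(2x/K)/(1+\|x\|^2/K^2)$ has norm at most 1, and $\nabla^2\psi\preceq(2/K)\mathrm{Id}$. Hence $\nabla^2\Phi\preceq(1+2/K)\Phi\cdot\mathrm{Id}$, and $\Phi(x+s\delta)\le e^s\Phi(x)$ for $s\in[0,1]$. The Taylor remainder is at most

$$(1+2/K)\,\Phi(x)\|\delta\|^2\int_0^1(1-s)e^s\,ds=(1+2/K)(e-2)\,\Phi(x)\|\delta\|^2.$$

The constant is below 1 for $K\ge6$. ∎

**Lemma 8.** *Let $I$ be a monitored block. Suppose that $\theta\|\hat h_{B_t}(\omega)\|\le1$ for all its batches $B$ and all $\omega$. Then $E_I(t)\ge e^{-K/2}\int Q_I$.*

*Proof.* Regard $\mathbb C^d$ as a real Euclidean space, and note that $Q_I=\Phi(\theta\hat h_{I_t})$. Truncate all batches at time $t$. Let $\Psi_j=\int\Phi(\theta\hat h_{U_j})$, where $U_j$ is the union of the first $j$ batches. Thus $\Psi_0=1$.

Let $B$ be the $j$-th batch and $A=U_{j-1}$. Apply Lemma 7 with $x=\theta\hat h_A(\omega)$ and $\delta=\theta\hat h_B(\omega)$. Here $\Phi(x)=\phi^K$ and $\nabla\Phi(x)=(2/K)\phi^{K-1}x$. By (3) and $\sum_{r\in B}\|h_r\|^2\le2b$,

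$$\langle\nabla\Phi(x),\delta\rangle=\frac{2\theta^2}K\phi^{K-1}\sum_{s\in A,\,r\in B}\cos(\omega(r-s))\langle h_s,h_r\rangle,$$

$$\|\delta\|^2\le2\theta^2b+2\theta^2\sum_{s,r\in B,\ s<r}\cos(\omega(r-s))\langle h_s,h_r\rangle.$$

Averaging over $\omega$ produces exactly the two profiles in (5). With $\kappa=1+2\theta^2b$, we obtain

$$\Psi_j\le\kappa\Psi_{j-1}+\kappa^j\sum_{r\in B}\langle h_r,z_r^I\rangle.$$

Divide by $\kappa^j$ and sum over the batches begun by time $t$. There are at most $n/b$ of them, so $E_I(t)\ge\kappa^{-n/b}\int Q_I$. Finally, $\kappa^{n/b}\le e^{2\theta^2n}=e^{K/2}$. ∎

## Appendix D. Proof of Theorem 4

(a) Let the $g_t$ be independent uniform signs. The learner's expected loss is zero, and the best sinusoid has loss $-\max_\omega|\hat g_{[1,T]}(\omega)|$. Salem & Zygmund (1954) proved that, almost surely,

$$\liminf_{T\to\infty}\ \frac{\max_\omega|\sum_{t\le T}g_t\cos\omega t|}{\sqrt{T\ln T}}\ge c$$

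for an absolute constant $c>0$. Fatou's lemma gives the lower bound.

A sinusoid is one wave, so $\mathcal D(u)\le\sqrt T$. For the pattern $([1,T],\omega,1)$, the step $\eta_t$ is constant and $F$ is Toeplitz. Update (4) is then a fixed-decay method, and Theorem 1 bounds its guarantee by $\sqrt T$.

(b) By Corollary 5, the regret against $p$-periodic comparators is at most $C\sqrt{pT\ln T}$ for some constant $C$. Choose a power of two $p=\Theta(T/\log T)$ for which this is at most $T/2$.

Let $g$ repeat a string of $p$ signs. The comparator $u=-g$ has loss $-T$. So for every string, the learner has loss at most $-p/2$ during at least one period.

Now fix a period and a memory state at its start, and run the learner from that state on a uniformly random string. Its cumulative loss is a martingale with increments bounded by 1. By Azuma's inequality, its loss over the period is at most $-p/2$ with probability at most $e^{-p/8}$. With $M$ bits of memory, a union bound over periods and states gives $T2^Me^{-p/8}\ge1$. Hence $M=\Omega(p)$. ∎

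## Appendix E. Proof of Corollary 5

By (6), it suffices to bound $\mathcal D_N(u\mathbf 1_J)$.

*Sudden drift.* Use one wave of frequency zero per interval and apply the Cauchy–Schwarz inequality. The cost is at most $R\sqrt{SN}$.

*Incremental drift.* For $i\ge0$, cut $J$ whenever the accumulated path length reaches a new multiple of $R2^{-i}$. These partitions are nested, and the $i$-th has at most $2^i(1+P/R)$ intervals. Let $u^{(i)}$ hold the first value of $u$ on each interval. Then $u^{(i)}=u$ for large $i$.

The difference $u^{(i+1)}-u^{(i)}$ is constant on the intervals of partition $i+1$ and has norm at most $R2^{-i}$. By the previous case, the total cost is at most

$$R\sqrt{(1+P/R)N}\,\Big(1+\sum_{i\ge0}2^{-i}2^{(i+1)/2}\Big)=O\big(\sqrt{R(R+P)N}\big).$$

*Recurring drift.* A $p$-periodic sequence on an interval $I$, with values $v_1,\dots,v_p$, is a sum of $p$ waves. Parseval's identity gives $\sum_j\|a_j\|^2=\frac1p\sum_r\|v_r\|^2$. Its cost is therefore at most

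$$\Big(N_I\sum_r\|v_r\|^2\Big)^{1/2}.\tag{E.1}$$

For $I=J$ this is at most $R\sqrt{pN}$.

*Recurring and evolving drift.* At level $i\ge0$, cut $J$ into consecutive intervals of $2^ip$ rounds, the last possibly shorter. Let $u_t^{(i)}=u_s$, where $s$ is the first round congruent to $t$ modulo $p$ in the level-$i$ interval of $t$. Then $u^{(0)}=u$. For $i=\log_2T$, the sequence $u^{(i)}$ is $p$-periodic and costs at most $R\sqrt{pN}$.

On each interval of level $i+1$, the difference $u^{(i)}-u^{(i+1)}$ vanishes on the first $2^ip$ rounds and is $p$-periodic on the rest. Its values there are $u_{s+2^ip}-u_s$, for those $s$ among the first $p$ rounds with $s+2^ip\in J$. Residues that do not occur are assigned the value zero. Let $Z_i$ be the sum of the squared norms of these values over all the intervals. By (E.1) and Cauchy–Schwarz, the difference costs at most $\sqrt{NZ_i}$.

Each value has norm at most $2R$ and is a sum of increments $u_t-u_{t-p}$. At a given level no increment is used twice. Hence $Z_i\le2RP_p$. Summing over the $\log_2T$ levels gives the bound.

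*Diffusive drift.* Use the same decomposition with $p=1$. Level $i$ has at most $|J|/2^i$ values, each of squared norm at most $\sigma^22^i$. Hence $Z_i\le\sigma^2|J|$. ∎

## Appendix F. Proof of Proposition 6

Put $\epsilon=1-\gamma$, $r_t=(1-\gamma^t)/\epsilon$, $\Delta_t=w_{t+1}-w_t$ and $S_t=\sum_{s\le t}g_s$. The optimality condition of FTRL-DP is

$$S_t=-\sum_{s\le t}\gamma^{t-s}(w_{t+1}-w_s)=-\sum_{j\le t}\gamma^{t-j}r_j\Delta_j.$$

Choose the gradients so that $S_t=-\sum_{j\le t}\gamma^{t-j}\sin(\epsilon j)$. Then $r_t\Delta_t=\sin(\epsilon t)$ and $|S_t|\le1/\epsilon$. Moreover $g_t=-\epsilon S_{t-1}-\sin(\epsilon t)$, so $|g_t|\le2$.

Write $\Delta_t=\epsilon(\sin(\epsilon t)+e_t)$. Since $\gamma^t\le e^{-\epsilon t}$, we have $|e_t|\le\epsilon t/(e^{\epsilon t}-1)$. It follows that

$$\epsilon\sum_t|e_t|\le\int_0^\infty\frac{x\,dx}{e^x-1}=\frac{\pi^2}6,\qquad|w_t|\le\frac{\epsilon}{\sin(\epsilon/2)}+\frac{\pi^2}6\le4.$$

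Summing a geometric series gives

$$-\epsilon S_t=\mathrm{Im}\,\frac{\epsilon(e^{i\epsilon t}-\gamma^t)}{1-\gamma e^{-i\epsilon}}=\tfrac12\big(\sin\epsilon t-\cos\epsilon t\big)+O(\epsilon+\gamma^t).$$

Summation by parts now yields

$$\sum_{t\le T}g_tw_t=S_Tw_{T+1}-\sum_{t\le T}S_t\Delta_t=\frac T4+O\Big(\epsilon T+\frac1\epsilon\Big).$$

For $\epsilon=\ln T/(2T)$ the error term is $o(T)$.

For logistic losses, scale all gradients and iterates by $c=1/30$. Give each example the label 0. By the intermediate value theorem, there is a feature $x_t\in[-6c,6c]$ with $x_t\,\mathrm{sigmoid}(x_tw_t)=g_t$, so the same trajectory occurs. Since $l_t''\le x_t^2/4$,

$$l_t(w_t)-l_t(0)\ge g_tw_t-x_t^2w_t^2/8\ge g_tw_t-72c^4.$$

The regret is at least $c^2(1/4-72c^2)T-o(T)$, which is linear in $T$. ∎
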